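# Orlicz–Sobolev with Damped Derivatives: A Graph-Independent Musielak Regularization for Graph-based IPM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized Sobolev IPM (GSI) for probability measures on a graph $\mathbb G$. Le, Nguyen, Hino and Fukumizu compare the Orlicz–Sobolev norm of a critic with a Musielak norm of its gradient, at distortion $2(1+\lambda(\mathbb G))$, where $\lambda(\mathbb G)$ is the total length. We show that no Musielak norm of the gradient avoids a loss of this order, and we remove the loss by using damped derivatives $f'+af$. If the $N$-function and its complement are doubling, we obtain an equivalence and a regularized metric whose constants do not depend on the graph. The metric is still given by a univariate optimization problem. For an arbitrary $N$-function and measures on the nodes, the distortion is polylogarithmic in the number of edges, whatever their lengths. For $L^p$ geometry it is at most $9$, and the formula is exact for $p=2$. We also approximate the original GSI to any fixed relative accuracy in near-linear time, for every $N$-function.

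## 1 Introduction

Integral probability metrics (IPM) compare two measures by testing them against a class of critic functions. For measures on a graph, the unit ball of a Sobolev or Orlicz–Sobolev norm is a natural class, since it controls both a critic and its derivative. This joint control is also what makes the resulting IPM hard to evaluate.

Le et al. [1, 2] replace the joint constraint by a weighted constraint on the derivative. For the weight $\hat w(x)=1+\lambda(\Lambda(x))/\lambda(\mathbb G)$, the main theorem of [1] (Theorem 3.2 there) states
$$\tfrac12\|f'\|_{L_\Psi^{\hat w}}\le \|f\|_{L_\Psi}+\|f'\|_{L_\Psi}\le(1+\lambda(\mathbb G))\|f'\|_{L_\Psi^{\hat w}}.\tag{1}$$
We call the ratio of the two constants the *distortion*. It equals $2(1+\lambda(\mathbb G))$ in (1), and it is at least $\lambda(\mathbb G)$ in the $L^p$ result of [2]. The regularized metrics inherit these factors. Efficient computation without regularization is left open in [1, §6].

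In this work, we replace $f'$ by operators $f'+af$ whose coefficients adapt to the branching of the graph. These operators are explicitly invertible, so the dual problem remains explicit.

**Contribution.**

- For doubling $N$-functions with doubling complements, we prove a Musielak equivalence with constants independent of the graph, and transfer it to GSI (Theorems 3.3 and 4.1). For powers, we obtain a closed form with distortion at most $9$ (Theorem 3.5).
- For every $N$-function, we lower the distortion of (1) on every graph (Proposition 3.2). For measures on the nodes, we reach distortion $O(\log^8(2|E|))$ (Theorem 4.2).
- For every $N$-function and measures on the nodes, we compute the original GSI within a factor $1+\varepsilon$ in time near-linear in $|E|$ (Theorem 4.3).

**Organization.** Notation is fixed in §2. The equivalence and the regularization are in §3, their consequences for GSI are in §4, and §5 concludes. Auxiliary results and all proofs are in the Appendix.

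## 2 Backgrounds and Notations

**Graph.** As in [1], $\mathbb G$ is a finite connected metric graph with nodes $V$, edges $E$, lengths $w_e>0$, graph metric $d$ and length measure $\lambda$. Shortest paths $[z_0,x]$ from the root $z_0$ are unique at the nodes and at the points considered. We put $\Lambda(x)=\{y:x\in[z_0,y]\}$. Unmarked integrals are over $\mathbb G$ with respect to $\lambda$. Critics belong to
$$\mathcal A=\Big\{f: f(x)=\int_{[z_0,x]}f',\ \ f'\in L^1\Big\}.$$

An edge outside the shortest-path tree has one interior point with two shortest paths. No matching condition is imposed there, as in the proof of [1, Theorem 3.5]. Cutting at these points at most doubles $|E|$. **We therefore treat $\mathbb G$ as a rooted tree.** The lower end of an edge is the end farther from $z_0$.

**Orlicz functional space.** Let $\Phi$ be an $N$-function and $\Psi(s)=\Phi^*(s)=\sup_{r\ge0}(rs-\Phi(r))$ its complement. The Luxemburg norm is $\|h\|_\Psi=\inf\{z>0:\int\Psi(|h|/z)\le1\}$. We use the standard facts [3]
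$$\sup_{\|g\|_\Psi\le1}\int hg=\inf_{z>0}\frac{1+\int\Phi(z|h|)}z\in\big[\|h\|_\Phi,\,2\|h\|_\Phi\big],\qquad \|h\|_\Psi\le1+\int\Psi(|h|).\tag2$$
They remain valid when $\Phi$ depends on the edge. We allow this dependence in Theorems 3.3 and 4.1.

**Generalized Sobolev IPM.** For probability measures $\mu,\nu$, write $\sigma=\mu-\nu$ and $\sigma(f)=\int f\,d\sigma$. Set
$$\|f\|_W=\|f\|_\Psi+\|f'\|_\Psi,\qquad \mathcal{GS}_\Phi(\mu,\nu)=\sup\{|\sigma(f)|:f\in\mathcal A,\ \|f\|_W\le1\}.$$
For conjugate exponents $p,q\in(1,\infty)$, the Sobolev IPM $\mathcal S_p$ of [2] uses $\|f\|_{W^{1,q}}=(\|f\|_q^q+\|f'\|_q^q)^{1/q}$ instead.

## 3 Generalized Sobolev IPM and the Damped Regularization Approach

We first show that changing the weight in (1) cannot remove the dependence on the graph.

**Proposition 3.1 (Limit of gradient norms).** Let $\|g\|_*$ be a norm that depends only on $|g|$, for instance any Musielak norm. Every equivalence between $\|f'\|_*$ and $\|f\|_W$ has distortion at least $1+\lambda(\mathbb G)^{-1}\int d(z_0,\cdot)$. On a segment rooted at an end, this equals $1+\lambda(\mathbb G)/2$.

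**Damped derivative.** For bounded measurable $a\ge0$, let $D^af=f'+af$. This is a bijection from $\mathcal A$ onto $L^1$: the solution of $D^af=g$ is
$$f(y)=\int_{[z_0,y]}e^{-\int_{[x,y]}a}\,g(x)\,\lambda(dx).\tag3$$
Fubini's theorem gives
$$\sigma(f)=\int J^a\,D^af,\qquad J^a(x)=\int_{\Lambda(x)}e^{-\int_{[x,y]}a}\,\sigma(dy).\tag4$$
For $a=0$, the function $J^a$ is the cumulative mass difference used in [1]. The choice $a=1$ already improves (1).

**Proposition 3.2 (Constant damping).** Let $m_{\mathbb G}=\sup_x\int_{\Lambda(x)}e^{-d(x,y)}\lambda(dy)$. For every $N$-function and $f\in\mathcal A$,
$$\|f'+f\|_\Psi\le\|f\|_W\le(1+2m_{\mathbb G})\|f'+f\|_\Psi .$$

We always have $m_{\mathbb G}<\lambda(\mathbb G)$, and $m_{\mathbb G}<1$ on the segment above. Branching can make $m_{\mathbb G}$ large, so we next adapt the damping to the graph.

**Riccati weights.** Suppose each edge carries a constant $\gamma>0$ and a locally Lipschitz function $R\ge0$ on $[0,\infty)$ with $R(0)=0$. The *Riccati weight* $c$ of $(\gamma,R)$ is built from the leaves upward. On each edge it solves
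$$\frac{dc}{ds}=\gamma-R(c),$$
where $s$ is the distance from the lower end. Its initial value is the sum of the terminal values on the child edges, which is $0$ at a leaf. The weight is bounded, and it is positive inside every edge.

Put $\beta(r)=\Phi(r)/r$ and $\beta(0)=0$. For $L\ge1$, call $\Phi$ *$L$-regular* if
$$m^{1/L}\beta(r)\le\beta(mr)\le m^L\beta(r)\qquad(m\ge1,\ r>0).$$
An $N$-function is $L$-regular for some $L$ exactly when it and its complement satisfy the global $\Delta_2$ condition [4]. Examples are $t^p$, sums of such powers, and $t^p\log(e+t)$, with $p>1$.

Let $\rho=2^{1/L^2}$. For $k\in\mathbb Z$, define
$$t_k=\rho^k,\qquad \gamma_k=\beta^{-1}(t_k),\qquad c_k=\text{the Riccati weight of }(\gamma_k,\Phi/t_k),$$
$$b_k=\beta(c_k),\qquad a_k=2b_k/t_k,\qquad D_k=D^{a_k},\qquad J_k=J^{a_k}.$$
We measure the linear image $\mathbf Df=(D_kf)_k$ in the following Musielak norm on $\mathbb G\times\mathbb Z$:
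$$\|\mathbf Df\|_{\mathcal M}=\inf\{z>0:\mathcal M(f/z)\le1\},\qquad \mathcal M(f)=\sum_k\int c_k\,(|D_kf|-b_k)_+ .$$

**Theorem 3.3 (Equivalence).** Let $\Phi$ be $L$-regular. For every graph $\mathbb G$ and every $f\in\mathcal A$,
$$\frac1{128L^4}\|\mathbf Df\|_{\mathcal M}\le\|f\|_W\le30L^4\,\|\mathbf Df\|_{\mathcal M}.$$

**Discussions.** The level $k$ handles critics of height about $t_k$. Several levels are used because $\Phi$ is not homogeneous, so the appropriate damping varies with the height. The proof also decomposes $f$ into pieces adapted to the individual $D_k$. As a result, the dual formula has the same shape, with $b_k$ and $c_k$ interchanged.

**Definition 3.4 (GSI with damped Musielak regularization).** For $L$-regular $\Phi$, let
$$\widetilde{\mathcal{GS}}_\Phi(\mu,\nu)=\inf_{z>0}\frac{1+\mathcal N(z\sigma)}z,\qquad \mathcal N(z\sigma)=\sum_k\int b_k\,(z|J_k|-c_k)_+ .$$

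This is a univariate optimization problem. The coefficients $a_k,b_k,c_k$ do not depend on the measures, and each $J_k$ is obtained in one pass from the leaves to the root.

**Special case with closed-form expression.** For powers, one level suffices.

**Theorem 3.5 (Closed form).** Let $1<p<\infty$, let $c$ be the Riccati weight of $(1,(q-1)r^p)$, and put $a=\frac2pc^{p-1}$. Then
$$\tfrac13\|D^af\|_q\le\|f\|_{W^{1,q}}\le3\|D^af\|_q,\qquad \tfrac13\mathcal S_p(\mu,\nu)\le\|J^a\|_p\le3\,\mathcal S_p(\mu,\nu).$$
For $p=2$, we have $\|D^af\|_2=\|f\|_{W^{1,2}}$ and $\|J^a\|_2=\mathcal S_2(\mu,\nu)$.

If $\mu,\nu$ are supported on $V$ and $v_e$ is the lower end of $e$, then
$$\|J^a\|_p^p=\sum_e\omega_e|j_e|^p,\qquad j_e=\sigma(\{v_e\})+\sum_{e'\text{ child of }e}\tau_{e'}j_{e'},$$
where $\tau_e=\exp(-\int_ea)$ and $\omega_e=\int_0^{w_e}\exp(-p\int_0^sa)\,ds$. For $p=2$, these coefficients are
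$$\tau_e=\frac1{\cosh w_e+y_e\sinh w_e},\qquad \omega_e=\tau_e\sinh w_e,\qquad y_e=\sum_{e'\text{ child of }e}\tau_{e'}(\sinh w_{e'}+y_{e'}\cosh w_{e'}).$$

After preprocessing, only edges between the root and the supports are visited. The cost per pair of measures is therefore of the same order as in [2].

The proofs for this section are in §B.1–§B.3.

**Related work.**

**• Relation with regularized Sobolev IPMs.** The setting, the case $a=0$ of (4), and the use of (2) to obtain a univariate problem come from [1, 2].

**• Relation with Hardy inequalities and interpolation.** Integration against a Riccati weight is the classical ground-state method. See [5] for nonlinear versions and [6] for Hardy inequalities on metric trees. The identity for $p=2$ is the classical factorization of a Sturm–Liouville form. Our proof also uses Maz'ya's truncation method [7] and the telescoping argument from the fundamental lemma of real interpolation [8, §3.3].

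**• Relation with Sobolev extension on trees.** Linear extension operators with norm depending only on $p$ were constructed for radially symmetric binary trees in [9], and recently for all finite weighted trees in [10, 11]. These are the closest tree-independent results we know, and Theorem 3.5 is in their spirit. They concern $L^p$ traces on the leaves, and we do not use them.

## 4 Theoretical Properties of the Regularized GSI

**Theorem 4.1 (Metrization and connection with the original GSI).** If $\Phi$ is $L$-regular, then $\widetilde{\mathcal{GS}}_\Phi$ is a metric on the probability measures on $\mathbb G$, and
$$\frac1{2304L^4}\,\mathcal{GS}_\Phi\le\widetilde{\mathcal{GS}}_\Phi\le30L^4\,\mathcal{GS}_\Phi .$$

The functions $e^t-t-1$ and $e^{t^2}-1$ used in [1] are not $L$-regular. The next two results cover them, together with all other $N$-functions.

**Theorem 4.2 (Arbitrary $N$-functions).** Let $\Phi$ be any $N$-function. There is a subdivision of $\mathbb G$ with $n\le3|E|$ edges and an explicit edge-dependent $N$-function $\bar\Phi$ on it, which is $L$-regular for $L=2+\log_2(2n)$. For all $\mu,\nu$ supported on $V$,
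$$\frac1{CL^4}\,\mathcal{GS}_\Phi(\mu,\nu)\le\widetilde{\mathcal{GS}}_{\bar\Phi}(\mu,\nu)\le CL^4\,\mathcal{GS}_\Phi(\mu,\nu),$$
where $C$ is an absolute constant.

**Theorem 4.3 (Computation of the original GSI).** Let $\Phi$ be any $N$-function, let $\mu,\nu$ be supported on $V$, and let $0<\varepsilon\le1$. Then $\mathcal{GS}_\Phi(\mu,\nu)$ can be computed deterministically within a factor $1+\varepsilon$ using
$$O\big(|E|\,\varepsilon^{-5}\log^4(2|E|/\varepsilon)\big)$$
arithmetic operations, comparisons and evaluations of $\Psi^{-1}$. The implied constant is absolute.

The algorithm reduces GSI to piecewise linear problems on a tree. These are solved by a known search-tree technique [12, 13]. The proofs for this section are in §B.4–§B.6.

## 5 Conclusion

The factor $\lambda(\mathbb G)$ in (1) comes from discarding the sign of the gradient. Damped derivatives retain this information and still have explicit duals. We have not optimized the powers of $L$ or $\varepsilon$, and we report no experiments. Whether the logarithmic loss in Theorem 4.2 can be removed remains open.

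## Appendix A. Auxiliary Results

**Lemma A.1.** The Riccati weight $c$ of $(\gamma,R)$ satisfies
$$\int cw'=\int(\gamma-R(c))\,w\qquad(w\in\mathcal A).\tag5$$
If $\gamma-R\le\bar\gamma-\bar R$ pointwise, then the corresponding weights satisfy $c\le\bar c$.

*Proof.* Differentiating away from the root gives $c'=R(c)-\gamma$. Sum the integrals of $(cw)'$ over the edges. The boundary terms cancel at interior nodes by the initial condition. They vanish at the leaves, where $c=0$, and at the root, where $w=0$. This proves (5). The second claim is the comparison principle for scalar ODEs, applied from the leaves upward. ∎

In Lemmas A.2–A.6, $\Phi$ is $L$-regular and $\kappa=2L^4$. A positive sequence $(r_k)_{k\in\mathbb Z}$ is a *ladder* if $\rho^{1/L}\le r_{k+1}/r_k\le\rho^L$ for all $k$.

**Lemma A.2.** Inside every edge, $(\gamma_k)$ and $(c_k(x))$ are ladders. Every ladder satisfies $r_{k+1}\le2r_k$ and $\beta(r_{k+1})\le2\beta(r_k)$, as well as
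$$\sum_kr_k(s-\eta\beta(r_k))_+\le\eta\kappa\,\Psi(2s/\eta)\qquad(s\ge0,\ \eta>0),\tag6$$
$$\Psi\Big(\frac1\kappa\sum_k\xi_k\Big)\le\frac1\kappa\sum_kr_k\xi_k\qquad(0\le\xi_k\le\beta(r_k)).\tag7$$

*Proof.* Regularity and $\beta(\gamma_{k+1})=\rho\beta(\gamma_k)$ show that $(\gamma_k)$ is a ladder.

For $m\ge1$, the function $mc_k$ is the Riccati weight of $(m\gamma_k,\ r\beta(r/m)/t_k)$. If $m=\rho^{1/L}$, then $m\gamma_k\le\gamma_{k+1}$ and $\beta(r/m)/t_k\ge\beta(r)/t_{k+1}$. Lemma A.1 gives $mc_k\le c_{k+1}$. If $m=\rho^L$, all three inequalities reverse. Hence $(c_k(x))$ is a ladder.

For any ladder, consecutive ratios of $r_k$ and of $\beta(r_k)$ lie in $[2^{1/L^4},2]$. Since $1-2^{-x}\ge x/2$ on $[0,1]$,
$$\sum_{k\le j}r_k\le\kappa r_j,\qquad\sum_{k\le j}\beta(r_k)\le\kappa\beta(r_j).$$

For (6), scale to $\eta=1$ and assume $s>0$. Let $j$ be the largest index with $\beta(r_j)<s$. The sum is at most $\kappa sr_j\le\kappa(2sr_j-\Phi(r_j))\le\kappa\Psi(2s)$.

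For (7), every $h>0$ satisfies
$$h\sum_k\xi_k\le\sum_kr_k\xi_k+h\sum_{r_k<h}\beta(r_k)\le\sum_kr_k\xi_k+\kappa\Phi(h).$$
Divide by $\kappa$, subtract $\Phi(h)$, and take the supremum over $h$. ∎

Put $[f]_k=\int(c_k|f'|+\gamma_k|f|)$, which is nondecreasing in $k$. For $c_k$, identity (5) reads
$$\int c_kw'=\int\big(\gamma_k-\tfrac12a_kc_k\big)w.\tag8$$

**Lemma A.3 (One level).** For $f\in\mathcal A$, we have $\frac13[f]_k\le\int c_k|D_kf|\le3[f]_k$. If $|D_kf|\le b_k$, then $|f|\le t_k/2$ and $|f'|\le2b_k$.

*Proof.* Taking $w=|f|$ in (8) gives $\int a_kc_k|f|\le2[f]_k$, which implies the upper bound. Since $|f|'\le|D_kf|-a_k|f|$ almost everywhere, the same identity gives
$$\int\big(\gamma_k+\tfrac12a_kc_k\big)|f|\le\int c_k|D_kf|.$$
Together with $|f'|\le|D_kf|+a_k|f|$, this proves the lower bound. For the last claim, insert $|D_kf|\le a_kt_k/2$ into (3) to get $|f|\le t_k/2$. Then $|f'|\le b_k+a_k|f|\le2b_k$. ∎

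**Lemma A.4 (Modular bound).** If $\|f\|_W\le1/(64\kappa)$, then $\mathcal M(f)\le1$.

*Proof.* Let $w_k=(|f|-t_k/4)_+$ and $H=\sum_k\int a_kc_kw_k$. Since $a_kt_k/4=b_k/2$,
$$(|D_kf|-b_k)_+\le(|f'|-b_k/2)_++a_kw_k.$$
By (6),
$$\mathcal M(f)\le\frac\kappa2\int\Psi(4|f'|)+H.\tag9$$

Identity (8) gives
$$\frac12\int a_kc_kw_k\le\int\gamma_kw_k+\int_{\{w_k>0\}}c_k|f'|.\tag{10}$$
The right side vanishes for large $k$, because $f$ is bounded. It decays geometrically as $k\to-\infty$ by Lemma A.2. Thus $H<\infty$.

On $\{w_k>0\}$ we have $w_{k-1}\ge(\rho-1)t_{k-1}/4\ge t_{k-1}/(4\kappa)$. On this set, therefore,
$$c_kb_k\le4c_{k-1}b_{k-1}=2a_{k-1}c_{k-1}t_{k-1}\le8\kappa\,a_{k-1}c_{k-1}w_{k-1}.$$
Insert $c_k|f'|\le c_k(|f'|-\eta b_k)_++\eta c_kb_k$ into (10) and sum over $k$. Applying (6) to both ladders yields
$$\frac H2\le\frac\kappa4\int\Psi(8|f|)+\eta\kappa\int\Psi(2|f'|/\eta)+8\kappa\eta H.$$
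With $\eta=1/(32\kappa)$, this gives $H\le\kappa\int\Psi(8|f|)+\frac18\int\Psi(64\kappa|f'|)$. By (9) and convexity,
$$\mathcal M(f)\le\int\Psi(64\kappa|f|)+\int\Psi(64\kappa|f'|)\le64\kappa\|f\|_W\le1.\qquad∎$$

**Lemma A.5 (Decomposition).** If $f\in\mathcal A$ and $\mathcal M(f)\le1$, there are $f_k\in\mathcal A$ such that $f=\sum_kf_k$ uniformly, $f'=\sum_kf_k'$ almost everywhere, and
$$|f_k|\le\tfrac32t_k,\qquad|f_k'|\le6b_k,\qquad\sum_k[f_k]_k\le6.$$

*Proof.* Define $F_k\in\mathcal A$ by $D_kF_k=\max(-b_k,\min(D_kf,b_k))$. Lemma A.3 gives
$$|F_k|\le t_k/2,\qquad|F_k'|\le2b_k,\qquad\sum_k[f-F_k]_k\le3\mathcal M(f)\le3.$$
Put $f_k=F_{k+1}-F_k$. The pointwise bounds follow from $t_{k+1}\le2t_k$ and $b_{k+1}\le2b_k$. The summed bound follows from $[f_k]_k\le[f-F_k]_k+[f-F_{k+1}]_{k+1}$.

It remains to check the limits of the telescoping sums. As $k\to-\infty$, we have $F_k\to0$ uniformly and $F_k'\to0$ almost everywhere. Once $t_k\ge4\|f\|_\infty$, formula (3) gives
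$$\|f-F_k\|_\infty\le\int(|D_kf|-b_k)_+\le\int(|f'|-b_k/2)_+ .$$
This tends to $0$ by dominated convergence, since $b_k\to\infty$ almost everywhere. Finally, $\sum_{k\ge0}\int c_0|f'-F_k'|\le3$ and $c_0>0$ almost everywhere. Hence $F_k'\to f'$ almost everywhere. ∎

**Lemma A.6 (Synthesis).** If $f_k\in\mathcal A$, $|f_k|\le6t_k$ and $|f_k'|\le6b_k$, then
$$\Big\|\sum_k|f_k|\Big\|_\Psi+\Big\|\sum_k|f_k'|\Big\|_\Psi\le12\kappa+\sum_k[f_k]_k.$$

*Proof.* Apply (7) with $(r_k,\xi_k)=(\gamma_k,|f_k|/6)$ and with $(r_k,\xi_k)=(c_k,|f_k'|/6)$. Integrating gives
$$\int\Psi\Big(\frac{\sum_k|f_k|}{6\kappa}\Big)+\int\Psi\Big(\frac{\sum_k|f_k'|}{6\kappa}\Big)\le\frac1{6\kappa}\sum_k[f_k]_k .$$
The last inequality in (2) finishes the proof. ∎

For the final lemma, fix $0<\varepsilon\le1$. On each edge longer than $2/\varepsilon$, the points at distance at least $1/\varepsilon$ from both ends form one *middle cell*. Divide the rest of $\mathbb G$ into cells of length at most $\varepsilon$. This needs $n=O(|E|/\varepsilon^2)$ cells in total, and $n\le3|E|$ when $\varepsilon=1$.

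Let $X\subset\mathcal A$ consist of the functions that are affine on every cell and vanish on the middle cells. Let $Sf$ be the step function equal, on each cell, to the value of $f$ at its lower end. Define
$$G_X=\max\{\sigma(u):u\in X,\ \|Su\|_\Psi+\|u'\|_\Psi\le1\}.$$

**Lemma A.7 (Cells).** For any $N$-function, possibly depending on the cell, and $\sigma$ supported on $V$,
$$(1+\varepsilon)^{-1}G_X\le\mathcal{GS}_\Phi\le(1+\varepsilon)^2G_X .$$

*Proof.* Averaging over cells is a contraction for $\|\cdot\|_\Psi$, by Jensen's inequality. If $f$ vanishes on the middle cells, then $|f-Sf|$ is at most $\varepsilon$ times the cell average of $|f'|$. Hence $\|f-Sf\|_\Psi\le\varepsilon\|f'\|_\Psi$, which proves the first inequality.

For the second, let $\chi=(1-\varepsilon\,d(\cdot,V))_+$. Given $f$, the function $\chi f$ vanishes on the middle cells, and $\|\chi f\|_W\le(1+\varepsilon)\|f\|_W$. Let $u\in X$ interpolate $\chi f$ at the ends of the cells. Then $\sigma(u)=\sigma(f)$, $Su=S(\chi f)$, and $u'$ is the cell average of $(\chi f)'$. Therefore $\|Su\|_\Psi+\|u'\|_\Psi\le(1+\varepsilon)\|\chi f\|_W$. ∎

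## Appendix B. Proofs

### B.1 Proofs for Propositions 3.1 and 3.2

Let $f_1=d(z_0,\cdot)$ and let $\bar d$ be its mean. Jensen's inequality gives $\|f_1\|_W\ge(1+\bar d)\|1\|_\Psi$. For any $\delta>0$, a sawtooth $f_2\in\mathcal A$ with $|f_2'|=1$ and $|f_2|\le\delta$ satisfies $\|f_2\|_W\le(1+\delta)\|1\|_\Psi$. Since $\|f_1'\|_*=\|f_2'\|_*$, Proposition 3.1 follows as $\delta\to0$.

For $a=1$, the kernel in (3) has $y$-integral at most $m_{\mathbb G}$. Its $x$-integral is $1-e^{-d(z_0,y)}\le\int e^{-d(z_0,\cdot)}\le m_{\mathbb G}$. With $g=f'+f$, Jensen's inequality and Fubini's theorem give $\int\Psi(|f|/m_{\mathbb G})\le\int\Psi(|g|)$. By scaling, $\|f\|_\Psi\le m_{\mathbb G}\|g\|_\Psi$, and so $\|f'\|_\Psi\le(1+m_{\mathbb G})\|g\|_\Psi$. The lower bound in Proposition 3.2 is the triangle inequality. ∎

### B.2 Proof for Theorem 3.3

Lemma A.4 gives $\|\mathbf Df\|_{\mathcal M}\le64\kappa\|f\|_W=128L^4\|f\|_W$. Conversely, if $\mathcal M(f)\le1$, Lemmas A.5 and A.6 give $\|f\|_W\le12\kappa+6\le30L^4$. Homogeneity completes the proof. ∎

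### B.3 Proof for Theorem 3.5

Let $f\ne0$ with $f'\in L^q$. Put $v=af/2=c^{p-1}f/p$, and write
$$U=\|f\|_q,\qquad Y=\|f'\|_q,\qquad Z=\|v\|_q>0,\qquad G=\|D^af\|_q .$$
Apply (5) to $w=|f|^q$. Using $(p-1)(q-1)=1$, we obtain
$$\frac{U^q}{qp^{q-1}}=Z^q+\int|v|^{q-1}\operatorname{sgn}(v)f'=\int|v|^{q-1}\operatorname{sgn}(v)D^af-Z^q.\tag{11}$$
Hölder's inequality yields
$$qp^{q-1}Z^{q-1}(Z-Y)\le U^q\le qp^{q-1}Z^{q-1}(G-Z).$$

If $Z>Y$, the left inequality gives $Z^q-Y^q\le qZ^{q-1}(Z-Y)\le U^q$. So $Z\le\|f\|_{W^{1,q}}$ in all cases, and $G\le Y+2Z\le3\|f\|_{W^{1,q}}$.

The right inequality gives $Z\le G$. Also $Y\le G+2Z$. By convexity,
$$(3G)^q-Y^q\ge(3G)^q-(G+2Z)^q\ge2q(3Z)^{q-1}(G-Z)\ge U^q.$$
The last step uses $p^{q-1}\le2\cdot3^{q-1}$, which is equivalent to $p\le3\cdot2^{p-1}$. Thus $\|f\|_{W^{1,q}}\le3G$.

For $p=2$, identity (11) reads $U^2=\int(a^2f^2+2aff')$, so $U^2+Y^2=G^2$.

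The operator $D^a$ maps $\{f\in\mathcal A:f'\in L^q\}$ onto $L^q$. By (4), the supremum of $\sigma(f)$ over $\|D^af\|_q\le1$ is therefore $\|J^a\|_p$. This proves the statements about $\mathcal S_p$.

For measures on $V$, definition (4) gives $J^a=j_e\exp(-\int_0^sa)$ on $e$, with the stated recursion. When $p=2$, the solution of $dc/ds=1-c^2$ with initial value $y_e$ is $a=c=\frac d{ds}\log(\cosh s+y_e\sinh s)$. Integration gives the listed coefficients. ∎

### B.4 Proof for Theorem 4.1

*Lower bound.* Let $\|f\|_W\le1/(64\kappa)$, and decompose $f$ by Lemmas A.4 and A.5. Then $|D_kf_k|\le9b_k$, and $\sum_k\int c_k|D_kf_k|\le18$ by Lemma A.3. By uniform convergence and (4), every $z>0$ satisfies
$$z|\sigma(f)|\le\sum_k\int z|J_k||D_kf_k|\le\sum_k\int\Big(c_k|D_kf_k|+9b_k(z|J_k|-c_k)_+\Big)\le18\big(1+\mathcal N(z\sigma)\big).$$
Hence $\mathcal{GS}_\Phi\le1152\kappa\,\widetilde{\mathcal{GS}}_\Phi$.

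*Upper bound.* Assume $\mu\ne\nu$, since otherwise both sides vanish. Then $\mathcal{GS}_\Phi>0$, because Lipschitz functions separate measures. It is finite because $\|f\|_\infty\le\|f'\|_1\le2\|1\|_\Phi\|f'\|_\Psi$.

Put $z=1/(3\mathcal{GS}_\Phi)$. For $k$ in a finite set $I$, define $f_k\in\mathcal A$ by
$$D_kf_k=b_k\operatorname{sgn}(J_k)\,\mathbf 1_{\{z|J_k|>c_k\}} .$$
Let $f=\sum_{k\in I}f_k$ and $m=\sum_{k\in I}\int c_k|D_kf_k|<\infty$. Lemmas A.3 and A.6 give $\|f\|_W\le12\kappa+3m$. By (4),
$$m+\sum_{k\in I}\int b_k(z|J_k|-c_k)_+=z\sigma(f)\le4\kappa+m.$$
Letting $I$ increase to $\mathbb Z$ gives $\mathcal N(z\sigma)\le4\kappa$. Therefore $\widetilde{\mathcal{GS}}_\Phi\le3(1+4\kappa)\mathcal{GS}_\Phi\le30L^4\mathcal{GS}_\Phi$.

*Metric property.* The functional $\mathcal N$ is even and convex, because each $J_k$ is linear in $\sigma$. If $1/z=1/z_1+1/z_2$, convexity gives
$$\frac{1+\mathcal N(z(\sigma_1+\sigma_2))}z\le\frac{1+\mathcal N(z_1\sigma_1)}{z_1}+\frac{1+\mathcal N(z_2\sigma_2)}{z_2}.$$
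This proves the triangle inequality. Symmetry follows from evenness. Finiteness and separation follow from the two bounds. ∎

### B.5 Proof for Theorem 4.2

Use the cells of Lemma A.7 with $\varepsilon=1$. Let $\ell_i$ be their lengths and $\eta=1/\log_2(2n)$. For a cell-dependent $N$-function $\Theta$, define $\Theta_i^\sharp=\ell_i^\eta\Theta_i^{1+\eta}$, which is again an $N$-function. Set
$$\bar\Phi=\big((\Psi^\sharp)^*\big)^\sharp .$$

*Regularity.* For $m\ge1$, convexity gives $\Psi^\sharp(ms)\ge m^{1+\eta}\Psi^\sharp(s)$. Hence
$$(\Psi^\sharp)^*(mr)=\sup_{s\ge0}\big[m^{1+1/\eta}rs-\Psi^\sharp(m^{1/\eta}s)\big]\le m^{1+1/\eta}(\Psi^\sharp)^*(r).$$
It follows that $m^{1+\eta}\le\bar\Phi(mr)/\bar\Phi(r)\le m^{2+\eta+1/\eta}$. So $\bar\Phi$ is $L$-regular for $L=2+1/\eta$.

*Comparison.* For a step function $h$, put $y_i=\ell_i\Theta_i(|h_i|)$. Its modulars for $\Theta$ and $\Theta^\sharp$ are $\sum y_i$ and $\sum y_i^{1+\eta}$. If the first is at most $1$, so is the second. If the second is at most $1$, Hölder's inequality bounds the first by $n^\eta\le2$. Thus
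$$\|h\|_{\Theta^\sharp}\le\|h\|_\Theta\le2\|h\|_{\Theta^\sharp}.$$

For a step function $h$, the supremum in (2) may be restricted to step functions $g$, by cell averaging. Comparability of Luxemburg norms on step functions therefore passes to the complements, with a further factor $2$ in each direction. Writing $\asymp$ for comparability on step functions with absolute constants, we get
$$\|\cdot\|_{\bar\Phi^*}\asymp\|\cdot\|_{\Psi^\sharp}\asymp\|\cdot\|_\Psi .$$
The quantity $G_X$ involves only norms of step functions. By Lemma A.7, $\mathcal{GS}_\Phi$ and $\mathcal{GS}_{\bar\Phi}$ are thus comparable with absolute constants for measures on $V$. Apply Theorem 4.1 to $\bar\Phi$ on the subdivided tree. ∎

### B.6 Proof for Theorem 4.3

We may assume that $1/\varepsilon$ is an integer, and it suffices to reach a factor $1+O(\varepsilon)$. By Lemma A.7, we need only approximate $G_X$.

*Piecewise linear costs.* For a cell of length $\ell_i$, let $P_i$ be the piecewise linear interpolant of $s\mapsto\ell_i\Psi(|s|)$. Its knots are $0$ and the points where this function equals $(1+\varepsilon)^{-j}$, for $0\le j\le\lceil\log_{1+\varepsilon}(n/\varepsilon)\rceil$. Put $P_i=+\infty$ where $\ell_i\Psi(|s|)>1$. Then $P_i$ is convex, and on its domain
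$$\ell_i\Psi(|s|)\le P_i(s)\le(1+\varepsilon)\ell_i\Psi(|s|)+\varepsilon/n.$$
The Luxemburg norm of the modular $\sum_iP_i(h_i)$ therefore lies between $\|h\|_\Psi$ and $(1+2\varepsilon)\|h\|_\Psi$. Let $G_P$ be the version of $G_X$ defined with this norm.

*Splitting the norm.* Let $\Gamma$ be the set of the $1/\varepsilon$ pairs of positive multiples of $\varepsilon$ with sum $1+\varepsilon$. Every nonnegative pair with sum at most $1$ is dominated by a member of $\Gamma$. For $\theta\in\Gamma$ and $u\in X$, put
$$A(u)=\sum_iP_i\big((Su)_i/\theta_0\big),\qquad B(u)=\sum_iP_i(u_i'/\theta_1),\qquad v_\theta=\max\{\sigma(u):A(u),B(u)\le1\}.$$
Then $G_P\le\max_\theta v_\theta\le(1+\varepsilon)G_P$.

*Multipliers.* Let $Q\subset X$ be the polytope on which $A$ and $B$ are finite, and let $H(\alpha)=\max_Q(\sigma-\alpha_0A-\alpha_1B)$. Linear programming duality gives
$$v_\theta=\min_{\alpha\ge0}\big(\alpha_0+\alpha_1+H(\alpha)\big).\tag{12}$$
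The function $H$ is convex, nonnegative and nonincreasing in each variable. Since $A,B\le n$ on $Q$, scaling by $1/n$ shows that $H(0)/n\le v_\theta\le H(0)$. We may therefore assume $H(0)>0$.

Let $\alpha^*$ be optimal in (12) and $z^*=\alpha_0^*+\alpha_1^*\le v_\theta$. Choose $\omega\in\Gamma$ with $\alpha^*\le z^*\omega$. Round $z^*$ up to a multiple $z\le H(0)$ of $\varepsilon H(0)/n$. The objective of (12) at $z\omega$ is at most
$$(1+\varepsilon)(z^*+\varepsilon v_\theta)+H(\alpha^*)\le(1+3\varepsilon)v_\theta .$$
For fixed $\theta$ and $\omega$, the objective is convex in $z$, so binary search finds its minimum on this grid. In total we need $O(\varepsilon^{-2}\log(2n/\varepsilon))$ evaluations of $H$.

*Evaluating $H$.* We must minimize a sum of convex piecewise linear functions of node values and of differences across cells. Their domains are compact intervals containing $0$, reduced to $\{0\}$ at the root and on middle cells. Together they have $n'=O(n\varepsilon^{-1}\log(2n/\varepsilon))$ pieces.

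Compute the optimal cost of each subtree as a function of the value at its top node. Crossing a cell is an infimal convolution. Adding a node cost or joining two branches is a sum.

As in [12, 13], we use balanced search trees. A function is stored by its left endpoint, its value there, and its pieces (length, slope) in slope order. The tree keeps subtree sums of lengths and lazy slope shifts.

- For an infimal convolution, add the left endpoints and their values, and insert the pieces of one function into the other.
- For a sum, trim both functions to their common domain and add their initial values. Then, for each piece of one function, split one piece of the other and shift the slopes to its right.

Each elementary update costs $O(\log n')$, and deletions are charged to the creation of the deleted pieces. Always process the operand built from fewer input pieces. A function has no more pieces than the inputs it was built from, and each input piece is on the smaller side $O(\log n')$ times. One evaluation therefore costs $O(n'\log^2n')$. Multiplying by the number of evaluations and using $n=O(|E|/\varepsilon^2)$ gives the stated bound. ∎
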